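# A network-filtered Weibull AFT estimator with near-minimax error on every network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Weibull accelerated failure time (AFT) likelihood with a LASSO and a graph Laplacian penalty, known as AFTNet. Its existing error bound assumes bounded responses, which the Weibull model excludes, and the network can only make that bound larger. We prove a sharper bound for all stationary points under the Weibull model itself, with unknown scale and covariate-dependent censoring. The same theorem covers AFTNet applied to covariates smoothed along the network. In that case the usual factor $s\log(ep/s)$, for $s$ active variables out of $p$, is replaced by an explicit and often much smaller effective sparsity. For every weighted graph, the resulting rate is minimax over sparse and network-smooth coefficients up to one factor $\log(ep/s)$. For regulatory-module networks it is minimax up to constants. A data-driven tuning attains it up to an additive term of order $\log\log(np)/n$.

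## 1 Introduction

Genomic survival studies measure far more genes than patients, and they often come with a known network of gene interactions. A common way to use this network is to add a quadratic form in its Laplacian $L$ to the LASSO penalty. This was done for linear regression by Li and Li (2010) and for the Cox model by Sun et al. (2014). Without a network, the optimal squared error in sparse linear regression is $s\log(ep/s)/n$ (Raskutti et al., 2011; Bellec et al., 2018). It is natural to ask how far a network can lower this rate.

For Gaussian linear regression, Hebiri and van de Geer (2011) bounded the error through $\lambda_1\sqrt s+\lambda_2\|L\beta^*\|_2$, where $\lambda_1$ and $\lambda_2$ are the levels of the two penalties. There the network improves a restricted eigenvalue, but the factor $s\log p$ remains. Huang et al. (2011) proved oracle properties for a concave version of the penalty. Graph-dependent rates are known for total variation penalties (Li et al., 2018; Tran et al., 2022) and for a heat flow penalty on clustered graphs (Ghosh and Mukherjee, 2022). Kirichenko and van Zanten (2018) found minimax rates for smooth, non-sparse signals under a growth condition on the spectrum.

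For censored parametric models with unknown scale, Jacobson and Zou (2024) obtained the squared error $s\log p/n$ for a convex reparametrization of the Tobit likelihood. Angelini et al. (2024) introduced AFTNet for the Weibull model. Following Loh and Wainwright (2015), their Theorem 1 states that, with high probability, every stationary point in an $\ell_1$-ball of radius $R$ satisfies

$$\|\hat\theta-\theta^*\|_2\le \gamma_0^{-1}\Big\{\tfrac32\lambda_1\sqrt{s+1}+2\lambda_2R\,\lambda_{\max}(L)\Big\},\qquad \lambda_1\gtrsim R\sqrt{\log (np)/n}. \tag{1}$$

Here $\gamma_0$ is an assumed lower bound on the population Hessian over a ball of radius $2R$. The observed log-times are also assumed bounded. This cannot hold in the Weibull model, where log-times are unbounded below.

We improve this theorem in three steps.

1. Theorem 1 sharpens (1) for AFTNet itself, without the bounded-response and Hessian assumptions. It also shows that filtering the covariates replaces $s\log(ep/s)$ by an effective sparsity $\mathcal D_\mu(s)$. Consistency is then possible even when $s\gg n$.
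2. Theorem 2 shows that this rate is minimax up to one factor $\log(ep/s)$, with no condition on the graph. We know of no earlier result of this kind for sparse and Laplacian-smooth vectors on general graphs, even in Gaussian linear regression.
3. Theorem 3 removes the need to know the sparsity and the smoothness.

Several ingredients are borrowed. Projecting expression profiles on low-frequency Laplacian eigenvectors was proposed by Rapaport et al. (2007). Lemma 1 rests on the concavity of location-scale log-likelihoods in $(\beta/\sigma,1/\sigma)$ (Olsen, 1978; Burridge, 1981), although we keep the penalty on $\beta$. Lemma 2 uses the small-ball method of Mendelson (2015). Thresholding a Gaussian projection to obtain sparse vectors of low energy comes from spectral graph theory (Raghavendra et al., 2010; Louis et al., 2012). Our Lemma 4 develops this idea into a packing with the right exponential size.

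Section 2 fixes the model and defines the effective sparsity. Section 3 contains the upper and lower bounds, and Section 4 treats tuning. Two networks are worked out in Section 5, and Section 6 concludes.

## 2 Mathematical background

### 2.1 The Weibull AFT model

Let $(x_i,T_i,U_i)$, $i=1,\dots,n$, be independent copies of covariates $x\in\mathbb R^p$, a survival time $T$ and a censoring time $U\in(0,\infty]$. We assume

$$\log T=x^\top\beta^*+\sigma^*\varepsilon ,$$

where $e^{\varepsilon}$ is standard exponential and independent of $(x,U)$. The law of $U$ may depend on $x$. We observe $x_i$, $y_i=\log\min(T_i,U_i)$ and $\delta_i=1\{T_i\le U_i\}$. Up to a constant, the log-likelihood of $\theta=(\beta,\sigma)$ is

$$\ell(\beta,\sigma)=\sum_{i=1}^n\Big\{\delta_i\Big(\frac{y_i-x_i^\top\beta}{\sigma}-\log\sigma\Big)-\exp\Big(\frac{y_i-x_i^\top\beta}{\sigma}\Big)\Big\}.$$

### 2.2 The effective sparsity of a network

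The network is an undirected graph on $\{1,\dots,p\}$ with weights $a_{jk}\ge0$ and Laplacian $L$. The energy of a vector is

$$\Omega(\beta)=\beta^\top L\beta=\sum_{j<k}a_{jk}(\beta_j-\beta_k)^2 .$$

For $\mu\in(0,\infty]$, let $\Pi=\Pi_\mu$ be the orthogonal projector on the eigenvectors of $L$ with eigenvalue less than $\mu$. Thus $\Pi_\infty=I$, and

$$\|(I-\Pi)v\|_2\le\min\big\{\|Lv\|_2/\mu,\ \sqrt{\Omega(v)/\mu}\big\}. \tag{2}$$

Let $h_j=\Pi_{jj}\in[0,1]$. For an integer $1\le s\le p$, put $\Lambda=\log(ep/s)$ and let $d=d_\mu(s)$ be the sum of the $s$ largest $h_j$. We define the **effective sparsity** as

$$\mathcal D=\mathcal D_\mu(s)=\min_{t\ge0}\Big\{st+\sum_{j:\,h_j>0}h_je^{-t/h_j}\Big\}.$$

This is a weighted analogue of the statistical dimension formula for the $\ell_1$-norm (Amelunxen et al., 2014). It is nondecreasing in $s$ and in each $h_j$, and it equals $sh\Lambda$ when all $h_j=h$. In general,

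$$d\le\mathcal D\le\min\{s\Lambda,\ 2d\Lambda,\ \operatorname{rank}\Pi\},\qquad \mathcal D_\mu(k)\ge \frac ks\,\mathcal D_\mu(s)\quad(k\le s). \tag{3}$$

The first inequality follows from $t+he^{-t/h}\ge h$. The three upper bounds follow by taking $t=\log(p/s)$, $t=(d/s)\log(p/s)$ and $t=0$. The last inequality is immediate from the definition.

We write $\|z\|_{(k)}$ for the Euclidean norm of the $k$ entries of $z$ that are largest in absolute value. Separating the $s$ largest entries from the others gives

$$|z^\top v|\le\|z\|_{(s)}\|v\|_\star,\qquad \|v\|_\star:=\|v\|_2+\|v\|_1/\sqrt s. \tag{4}$$

## 3 Inference

We consider the criterion

$$\ell^{(n)}_\mu(\theta)+\mathcal P(\beta),\qquad \ell^{(n)}_\mu(\theta)=-\tfrac1n\,\ell(\Pi_\mu\beta,\sigma),\qquad \mathcal P(\beta)=\lambda_1\|\beta\|_1+\lambda_2\Omega(\beta). \tag{5}$$

For $\mu=\infty$ this is AFTNet, with $\lambda_1=\lambda\alpha$ and $\lambda_2=\lambda(1-\alpha)$ in its original notation. For finite $\mu$ it is AFTNet run on the covariates $\Pi_\mu x_i$.

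The criterion is not convex in $\theta$. Given a convex set $\mathcal C\subset\mathbb R^p\times(0,\infty)$, we call $\hat\theta=(\hat\beta,\hat\sigma)\in\mathcal C$ *stationary* if, for some $z\in\partial\mathcal P(\hat\beta)$,

$$\langle\nabla\ell^{(n)}_\mu(\hat\theta)+(z,0),\ \theta-\hat\theta\rangle\ge0\qquad\text{for all }\theta\in\mathcal C. \tag{6}$$

Every local minimizer is stationary.

### 3.1 Theoretical properties

**Assumption 3.1** *(Sub-Gaussian covariates).* $\mathbb E\exp\{(v^\top x)^2/K^2\}\le2$ for every unit vector $v$.

**Assumption 3.2** *(Sparse true parameter).* $\|\beta^*\|_0\le s$.

**Assumption 3.3** *(Events in every direction).* For some $\gamma\in(0,1]$, $\mathbb P(\delta=1,\ |v^\top x|\ge\gamma)\ge\gamma$ for every unit vector $v$.

Throughout, $c$ and $C$, with or without subscripts, are positive constants that depend only on $K$ and $\gamma$. Those without subscripts may change from line to line.

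**Theorem 1.** *There are constants $C_0\ge1$ and $c_0\le 1$ such that the following holds under Assumptions 3.1–3.3. Let $\mu\in(0,\infty]$, $\eta\in[1/n,1/2]$ and $\Gamma=\mathcal D+(1+d)\log(1/\eta)$. Suppose that*

$$\sigma^*\lambda_1\ge C_0\sqrt{\frac{\Gamma}{ns}},\qquad \sigma^{*2}\lambda_2\ge\frac1\mu,$$

*and that*

$$\rho:=\sigma^*\lambda_1\sqrt s+\min\Big\{\sigma^*\lambda_2\|L\beta^*\|_2,\ \sqrt{\lambda_2\Omega(\beta^*)}\Big\}\le c_0 .$$

*Let $\mathcal C$ be a convex set that contains $\theta^*$, and assume one of the following:*

*(a) $\mathcal C\subset\{\|\beta\|_1\le R\}$, with $R\le c_0\sigma^*\sqrt{n/\log(p/\eta)}$ and $\mathcal P(\beta^*)\le c_0$;*

*(b) $\mathcal C\subset\{\sigma^*/2\le\sigma\le2\sigma^*\}$.*

*Then, with probability at least $1-\eta$, every stationary point satisfies*

$$\|\hat\theta-\theta^*\|_2\le C\sigma^*\rho,\qquad \mathcal P(\hat\beta-\beta^*)\le C\rho^2 .$$

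To compare with (1), take $\mu=\infty$ and $\mathcal C=\{\|\theta\|_1\le R\}$. The lower bound on $\lambda_2$ is then void, and every stationary point of AFTNet obeys

$$\|\hat\theta-\theta^*\|_2\le C\sigma^{*2}\big(\lambda_1\sqrt s+\lambda_2\|L\beta^*\|_2\big)\qquad\text{if }\ \sigma^*\lambda_1\ge C\sqrt{\frac{\log(ep/(s\eta))}{n}} .$$

The radius $R$ has left both the bound and the penalty level, and it may grow almost like $\sqrt n$. The term $\|L\beta^*\|_2$ is at most $R\lambda_{\max}(L)$, and it vanishes when $\beta^*$ is constant on connected components. For fixed $R$ and $\sigma^*$, the conditions involving $c_0$ hold eventually whenever the expression in braces in (1) tends to zero.

For general $\mu$, the smallest admissible penalty levels give

$$\|\hat\theta-\theta^*\|_2^2\le C\Big\{\frac{\sigma^{*2}\,\Gamma}{n}+\frac{\Omega(\beta^*)}{\mu}\Big\}.$$

The proof uses Assumption 3.1 only in the directions of the columns of $\Pi$ and of $(I-\Pi)\beta^*$. For AFTNet itself, bounded entries $x_{ij}$ therefore suffice in its place. The proof is also valid for any positive semidefinite matrix $L$.

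Dividing $y_i$, $\theta$ and $R$ by $\sigma^*$ replaces $(\lambda_1,\lambda_2)$ by $(\sigma^*\lambda_1,\sigma^{*2}\lambda_2)$. In Lemmas 1–3 and in the proof of Theorem 1 we may therefore take $\sigma^*=1$. Define

$$\psi(z)=e^z-1-z,\qquad \phi(z)=\min(z^2,|z|),$$

$$w_i=y_i-x_i^\top\beta^*,\qquad Z_i=e^{w_i},\qquad m_i=x_i^\top(I-\Pi)\beta^*,\qquad \bar\delta=\frac1n\sum_i\delta_i,$$

$$G=\frac1n\sum_i(Z_i-\delta_i)\Pi x_i,\qquad G_0=\frac1n\sum_i\{(Z_i-\delta_i)(w_i+m_i)-\delta_i\},\qquad Q_0=\frac1n\sum_iZ_i\psi(m_i).$$

To a parameter $\theta$ we attach

$$\nu=\beta-\beta^*,\qquad r=1/\sigma,\qquad u_i=(r-1)w_i+rm_i-r\,x_i^\top\Pi\nu,\qquad Q=\frac1n\sum_iZ_i\psi(u_i).$$

The proof rests on three lemmas, proved in the Appendix. Their constants do not depend on $C_0\ge1$, nor on $c_0$ once it is small enough.

**Lemma 1** (Hidden convexity). *For every $\theta$,*

$$\langle\nabla\ell^{(n)}_\mu(\theta),\theta-\theta^*\rangle\ge r(Q-Q_0)+\bar\delta(r-1)^2+r(r-1)G_0-r^2G^\top\nu .$$

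**Lemma 2** (Restricted curvature). *In the setting of Theorem 1, with probability at least $1-\eta/8$, every $\theta$ with $r\in[1/2,2]$ satisfies*

$$\phi(\|\Pi\nu\|_2)\le C\big\{Q+Q_0+(r-1)^2+\sqrt{\Gamma/n}\,\|\nu\|_\star\big\}.$$

**Lemma 3** (Noise terms). *In the setting of Theorem 1, with probability at least $1-5\eta/8$,*

$$\bar\delta\ge\frac\gamma2,\qquad Q_0\le C\rho^2,\qquad |G_0|+\|G\|_{(s)}\le C\sqrt{\frac\Gamma n},\qquad \|G\|_\infty\le C\sqrt{\frac{\log(p/\eta)}n}.$$

**Proof of Theorem 1.** We work on the events of Lemmas 2 and 3. Choose $C_0$ so large that $|G_0|+\|G\|_{(s)}\le\lambda_1\sqrt s/8\le\rho$. Let $\nu$, $r$ and $Q$ refer to a stationary point $\hat\theta$. Taking $\theta=\theta^*$ in (6) and applying Lemma 1 gives

$$rQ+\frac\gamma2(r-1)^2\le rQ_0+r|r-1||G_0|+r^2|G^\top\nu|-z^\top\nu. \tag{7}$$

We first show that $r\in[1/2,2]$. Under (b) there is nothing to prove. Under (a), convexity gives $-z^\top\nu\le\mathcal P(\beta^*)\le c_0$, while $|G^\top\nu|\le2R\|G\|_\infty\le Cc_0$. Since $Q\ge0$, (7) yields

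$$(r-1)^2\le Cc_0\max(1,r)^2 .$$

For small $c_0$ this gives $|r-1|\le\max(1,r)/2$, that is, $r\in[1/2,2]$.

Now put $H=\sqrt{\lambda_2\Omega(\nu)}$ and $N=\|\Pi\nu\|_2+H+|r-1|$. By (2) and $\lambda_2\ge1/\mu$, we have $\|\nu\|_2\le\|\Pi\nu\|_2+H\le N$. Sparsity gives

$$\|\beta^*\|_1-\|\hat\beta\|_1\le2\sqrt s\,\|\nu\|_2-\|\nu\|_1 .$$

By Cauchy–Schwarz, $\lambda_2|\nu^\top L\beta^*|$ is bounded both by $\lambda_2\|L\beta^*\|_2\|\nu\|_2$ and by $\sqrt{\lambda_2\Omega(\beta^*)}\,H$. Hence

$$-z^\top\nu\le\lambda_1(\|\beta^*\|_1-\|\hat\beta\|_1)-2H^2-2\lambda_2\nu^\top L\beta^*\le2\rho N-\lambda_1\|\nu\|_1-2H^2 .$$

By (4), $r^2|G^\top\nu|\le\frac12\rho N+\frac12\lambda_1\|\nu\|_1$. Substituting in (7),

$$\frac Q2+\frac\gamma2(r-1)^2+2H^2+\frac{\lambda_1}2\|\nu\|_1\le2Q_0+5\rho N\le C\rho(\rho+N). \tag{8}$$

Moreover, $\sqrt{\Gamma/n}\,\|\nu\|_\star\le\rho N+\lambda_1\|\nu\|_1$. Thus (8) controls every term on the right-hand side of Lemma 2, and

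$$\phi(N)\le9\big\{\phi(\|\Pi\nu\|_2)+H^2+(r-1)^2\big\}\le C'\rho(\rho+N),$$

where $C'$ depends only on $K$ and $\gamma$. If $N>\rho$, dividing by $N$ gives $\min(N,1)\le2C'\rho$. Taking $c_0<1/(2C')$, we obtain $N\le C\rho$ in all cases.

Since $|\hat\sigma-1|\le2|r-1|$, the first claim follows. The second follows from (8). ∎

Stationary points exist in both settings of interest. On $\mathbb R^p\times[\sigma_0,2\sigma_0]$ the loss is bounded below and the penalty is coercive. On $\{\|\theta\|_1\le R\}$, minimize over the compact part where $\sigma\ge\sigma^*/3$. The events above do not depend on $\mathcal C$. On them, under (a), this minimizer has $\hat\sigma\ge\sigma^*/2$, so it is a local minimizer on the whole ball.

### 3.2 Minimax properties

Fix $K$, $\gamma$, $s$ and $\omega>0$. Let $\mathcal M$ be the class of models that satisfy Assumptions 3.1–3.3 with

$$\Omega(\beta^*)\le\omega,\qquad\sigma^*\in[1,2].$$

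We suppose that $\mathcal M$ is not empty. Any other window $[\sigma_0,2\sigma_0]$ reduces to this one by rescaling.

The minimax risk $\mathcal R$ is the infimum of all $t$ for which some estimator has $\|\hat\theta-\theta^*\|_2^2\le t$ with probability at least $0.9$ under every model in $\mathcal M$. Define

$$\Psi(\omega)=\min_{\mu\in(0,\infty]}\Big\{\frac{1+\mathcal D_\mu(s)}{n}+\frac\omega\mu\Big\}.$$

The minimum is attained in the set $\mathcal S$ consisting of $\infty$ and the positive eigenvalues of $L$. Indeed, increasing $\mu$ to the next point of $\mathcal S$ does not change $\Pi_\mu$.

**Theorem 2.** *For every weighted graph, if $\Psi(\omega)\le c$, then*

$$\frac{c\,\Psi(\omega)}{\Lambda}\le\mathcal R\le C\,\Psi(\omega).$$

*The upper bound is attained by every stationary point of (5) on $\mathbb R^p\times[1,2]$, for suitable $\mu,\lambda_1,\lambda_2$. If in addition $\Psi(\omega/\Lambda)\ge C\Lambda/n$, then $\mathcal R\ge c\,\Psi(\omega/\Lambda)$.*

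In the last statement the logarithmic loss falls only on the smoothness level $\omega$. When $s$ is proportional to $p$, the theorem gives the exact order for every graph.

We need two further lemmas, also proved in the Appendix. The first carries the main difficulty: Laplacian eigenvectors are generally dense, while the lower bound requires many vectors that are both sparse and smooth.

**Lemma 4** (Sparse and smooth packing). *There are absolute constants $C_1\ge1$ and $c_1>0$ with the following property. If $\mu<\infty$ and $\mathcal D_\mu(s)\ge C_1\Lambda$, then*

$$\mathcal A=\{a:\ \|a\|_0\le s,\ \|a\|_2\le1,\ \Omega(a)\le256\,\mu\Lambda\}$$

*contains a set $\mathcal N$ with pairwise distances at least $c_1$ and with $\log|\mathcal N|\ge c_1\mathcal D_\mu(s)$.*

For a fixed law of $(x,U)$, let $P_\theta$ be the law of $(x,U,y,\delta)$. Its likelihood ratios are those given by $\ell$. We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\mathsf H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

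**Lemma 5** (Information bounds). *Let $\sigma,\sigma'\in[1,2]$.*

*(i) Under Assumption 3.1, if $\|\beta-\beta'\|_2\le1$, then $\mathrm{KL}(P_\theta\|P_{\theta'})\le C\|\theta-\theta'\|_2^2$.*

*(ii) If Assumption 3.3 holds under $P_\theta$, then $\mathsf H^2(P_\theta,P_{\theta'})\ge c\min\{1,\|\theta-\theta'\|_2^2\}$.*

**Proof of Theorem 2.** For the upper bound, let $\mu$ attain $\Psi(\omega)$. Take $\eta=1/10$, $\lambda_2=1/\mu$ and $\lambda_1=C_0\sqrt{\Gamma/(ns)}$. We have $n\ge10$, because $1/n\le\Psi(\omega)\le c$. By (3), $\Gamma\le4(1+\mathcal D)$, so $\rho^2\le C\Psi(\omega)$. Theorem 1(b) now applies.

For the lower bounds, fix the covariate law of a member of $\mathcal M$ and put $U=\infty$. Every $s$-sparse $\beta$ with $\Omega(\beta)\le\omega$, together with any $\sigma\in[1,2]$, then gives a member of $\mathcal M$. Apply Lemma 5(i) and Pinsker's inequality to the two points $(0,1)$ and $(0,1+c/\sqrt n)$. This gives

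$$\mathcal R\ge c/n. \tag{9}$$

Next, let $\mathcal N$ be a set of $s$-sparse vectors in the unit ball, separated by an absolute constant. Let $0<b\le1$ satisfy $\Omega(ba)\le\omega$ for all $a\in\mathcal N$. We claim that

$$\mathcal R\ge c\min\{b^2,\ n^{-1}\log|\mathcal N|\}. \tag{10}$$

For $|\mathcal N|<4$ this follows from (9). Otherwise put $b'^2=\min\{b^2,\,cn^{-1}\log|\mathcal N|\}$. For small $c$, Lemma 5(i) gives

$$n\,\mathrm{KL}(P_{(b'a,1)}\|P_{(0,1)})\le\tfrac14\log|\mathcal N|\qquad(a\in\mathcal N).$$

By Fano's inequality, any rule for identifying $a$ errs with probability at least $1/4$ for some $a$. This proves (10).

Now let $\vartheta\in\{1,\Lambda\}$ and $\Psi'=\Psi(\omega/\vartheta)$, and suppose that $\Psi'\ge4C_1\Lambda/n$. Choose $\mu=2\omega/(\vartheta\Psi')$. By the definition of $\Psi$,

$$\Psi'\le\frac{1+\mathcal D_\mu(s)}n+\frac{\Psi'}2,\qquad\text{so that}\qquad \mathcal D_\mu(s)\ge\frac{n\Psi'}4\ge C_1\Lambda .$$

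Apply (10) to the set of Lemma 4, with $b^2=\omega/(256\mu\Lambda)=\vartheta\Psi'/(512\Lambda)\le1$. We obtain $\mathcal R\ge c\vartheta\Psi'/\Lambda$.

The choice $\vartheta=\Lambda$ proves the last statement. The choice $\vartheta=1$ gives $\mathcal R\ge c\Psi(\omega)/\Lambda$ when $\Psi(\omega)\ge4C_1\Lambda/n$. In the remaining case, (9) gives the same bound. ∎

## 4 Implementation and parameter selection

Criterion (5) differs from AFTNet only in that the design matrix is multiplied by $\Pi_\mu$. For fixed $\sigma$ it is convex in $\beta$. It remains to choose $\mu$, $\lambda_1$ and $\lambda_2$, and we do so without knowing $s$, $\omega$, $K$ or $\gamma$.

Split the data into two independent samples of size $n$.

1. Let $s'$ range over $p$ and the powers of two in $[1,p]$, and let $D$ range over the powers of two in $[1,2p]$. For each pair, take the largest $\mu\in\mathcal S$ with $\mathcal D_\mu(s')\le D$, if there is one.
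2. For each such $\mu$, set $\lambda_2=1/\mu$ and let $\lambda_1$ range over the powers of two in $[(np)^{-1/2},1]$. For each choice, compute from the first sample any stationary point of (5) on $\mathbb R^p\times[1,2]$.
3. Among these candidates, let $\tilde\theta$ maximize the unfiltered log-likelihood $\ell$ of the second sample.

**Theorem 3.** *Let $\Psi_+=\Psi(\omega)+n^{-1}\log\log(3np)$, and suppose that $\Psi_+\le c$. Under every model in $\mathcal M$, we have $\|\tilde\theta-\theta^*\|_2^2\le C\Psi_+$ with probability at least $0.9$.*

**Proof.** Let $\mu_0\in\mathcal S$ attain $\Psi(\omega)$. Choose a grid value $s'\in[s,2s]$ and the smallest grid value $D\ge\mathcal D_{\mu_0}(s')$. By (3), $D\le1+4\mathcal D_{\mu_0}(s)$. The associated $\mu$ satisfies $\mu\ge\mu_0$ and $\mathcal D_\mu(s)\le D$.

Take $\eta=1/30$. The grid contains a value of $\lambda_1$ between $C_0\sqrt{\Gamma/(ns)}$ and twice this number. By Theorem 1, with probability at least $29/30$, some candidate $\theta_0$ has $\|\theta_0-\theta^*\|_2^2\le C\Psi(\omega)\le1$. We condition on a first sample with this property.

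There are $M\le C\log^3(3np)$ candidates. Let $S(\theta)=\ell(\theta)-\ell(\theta^*)$, computed on the second sample. Then

$$\mathbb Ee^{S(\theta)/2}\le\exp\{-n\mathsf H^2(P_{\theta^*},P_\theta)/2\}.$$

By Markov's inequality and a union bound, with probability at least $29/30$ every candidate satisfies

$$S(\theta)\le-n\mathsf H^2(P_{\theta^*},P_\theta)+2\log(30M).$$

Since $S_+\le e^S$, we also have $\mathbb E(-S(\theta_0))_+\le n\,\mathrm{KL}(P_{\theta^*}\|P_{\theta_0})+1$. By Lemma 5(i) and Markov's inequality, $S(\theta_0)\ge-Cn\Psi(\omega)$ with probability at least $29/30$.

As $S(\tilde\theta)\ge S(\theta_0)$, these events give $\mathsf H^2(P_{\theta^*},P_{\tilde\theta})\le C\Psi_+$. Because $\Psi_+\le c$, Lemma 5(ii) completes the proof. ∎

## 5 Two case studies

The following networks show that each of the two bounds in Theorem 2 can be the true order.

**Regulatory modules.** Let the graph consist of $p/m$ disjoint stars with unit weights, each made of one transcription factor and $m-1$ regulated genes. With $m=11$, this is the non-overlapping network of Angelini et al. (2024). For $2\le m\le s$ we claim that

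$$\mathcal R\asymp\min\Big\{\frac{s\Lambda}{n},\ \frac{s\Lambda}{mn}+\omega\Big\}, \tag{11}$$

whenever the right-hand side is at most $c$.

For the upper bound, use $\mu=\infty$ and $\mu=1$. The positive eigenvalues of a star are at least $1$. Hence $\Pi_1$ averages within modules, $h_j=1/m$, and $\mathcal D_1(s)=s\Lambda/m\ge1$.

For the lower bound we use the sparse Varshamov–Gilbert bound (see Raskutti et al., 2011). For $1\le k\le q$, the $k$-sparse unit vectors of $\mathbb R^q$ contain a set separated by an absolute constant, with log-cardinality at least $ck\log(eq/k)$. We apply (10) twice.

- In the basis of normalized module indicators, take $k=\lfloor s/m\rfloor$. These vectors have zero energy, so $\mathcal R\ge cs\Lambda/(mn)$.
- On the regulated genes, take $k=\lceil s/2\rceil$. Here $\Omega(a)=\|a\|_2^2$, so $\mathcal R\ge c\min\{\omega,s\Lambda/n\}$.

Together these prove (11). For small $\omega$, the network divides the optimal sparse rate by the module size.

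**The hypercube.** Let the graph be $\{0,1\}^q$, so that $p=2^q$, and let $s\le p/2$. Suppose that

$$\Lambda/n\le\omega\le\min\{c,\ qs\Lambda/(pn)\}.$$

This is possible for any fixed ratio $p/s$ once $q$ and $n$ are large. For $\mu\le2$ the projector has rank one. For $\mu>2$ all $h_j\ge q/p$. Hence $\Psi(\omega)\asymp\omega$.

The logarithmic Sobolev inequality for the uniform measure on the cube reads $\operatorname{Ent}(\beta^2)\le\Omega(\beta)/p$ (Boucheron et al., 2013, Chapter 5). For $s$-sparse $\beta$, Jensen's inequality gives $\operatorname{Ent}(\beta^2)\ge p^{-1}\|\beta\|_2^2\log(p/s)$. Therefore $\|\beta^*\|_2^2\le3\omega/\Lambda$ on $\mathcal M$.

Now apply Theorem 1 with the identity matrix in place of $L$ and with $\mu=\lambda_2=1$, so that $\Pi=0$. It gives $\mathcal R\le C(1/n+\omega/\Lambda)$. Together with Theorem 2, this shows that $\mathcal R\asymp\Psi(\omega)/\Lambda$.

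## 6 Conclusions

Stationary points of AFTNet attain the optimal sparse rate under the Weibull model itself. After filtering, the same criterion attains a rate that describes the benefit of any given network up to one factor $\log(ep/s)$. The examples show that neither bound of Theorem 2 can be improved uniformly over graphs. We do not give a formula that is exact up to constants for every graph.

The results assume a correctly specified Weibull model, and the constants are not optimized. Theorems 2 and 3 also assume that the scale is known up to a factor of two. We have not assessed the method numerically.

## Appendix (Proofs of technical lemmas)

We use symmetrization, the contraction principles, the bounded differences inequality, Gaussian concentration and the Gaussian Poincaré inequality in their standard forms (Boucheron et al., 2013; Wainwright, 2019). We also use the following result.

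**Proposition 1** (Fuk–Nagaev inequality; Nagaev, 1979). *If $Y_1,\dots,Y_n$ are i.i.d. and centred with $\mathbb EY_1^4\le1$, then, with absolute constants, for all $t>0$,*

$$\mathbb P\Big(\Big|\sum_iY_i\Big|>t\Big)\le Cnt^{-4}+2e^{-ct^2/n}.$$

Below, $\zeta_i$ are independent random signs, independent of the data. We fix $M_0\ge1$ such that $\mathbb P(|\varepsilon|>M_0)\le\gamma/2$. In the setting of Theorem 1 we have $\log(1/\eta)\le\Gamma\le c_0^2n$. Hence $e^{-n\gamma^2/32}\le\eta/8$ for small $c_0$.

**Lemma 6** (Largest coordinates). *For fixed $a\in\mathbb R^n$ and $k\ge1$,*

$$\Big(\mathbb E\Big\|\sum_i\zeta_ia_i\Pi x_i\Big\|_{(s)}^k\Big)^{1/k}\le C\|a\|_2\sqrt{\mathcal D+kd}.$$

**Proof.** We may assume $\Pi\ne0$ and $a\neq0$. The $j$th column of $\Pi$ has squared norm $h_j$. Coordinates with $h_j=0$ vanish, and we omit them. By the sub-Gaussian bound for independent sums, the vector $V=\sum_i\zeta_ia_i\Pi x_i/(C\|a\|_2)$ satisfies $\mathbb Ee^{V_j^2/h_j}\le2$.

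Let $J$ index the $s$ largest $h_j$, and let $u\ge0$. By convexity of the exponential, $\mathbb E\exp(\sum_{j\in J}V_j^2/d)\le2$. Hence $\sum_{j\in J}V_j^2\le du$ with probability at least $1-2e^{-u}$.

Let $t_0$ attain the minimum defining $\mathcal D$, and put $t=2t_0+2ud/s$. We use $y\le2e^{y/2}$, and $h_j\le d/s$ for $j\notin J$, to get

$$\sum_{j\notin J}\mathbb E\big[V_j^2\,1\{V_j^2>t\}\big]\le4\sum_{j\notin J}h_je^{-t/(2h_j)}\le4e^{-u}\mathcal D .$$

By Markov's inequality, with probability at least $1-3e^{-u}$,

$$\|V\|_{(s)}^2\le du+st+4\mathcal D\le6\mathcal D+3du .$$

Integrating this tail bound proves the lemma. ∎

**Proof of Lemma 1.** Let $e_i=(y_i-x_i^\top\Pi\beta)/\sigma$, so that $e_i=w_i+u_i$. Its value at $\theta^*$ is $e_i^*=w_i+m_i$. In the direction $\theta-\theta^*$, the derivative of $\log\sigma$ is $1-r$, and that of $e_i$ is

$$-r\,x_i^\top\Pi\nu-(1-r)e_i=r(e_i-e_i^*).$$

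Therefore

$$\langle\nabla\ell^{(n)}_\mu(\theta),\theta-\theta^*\rangle=\frac rn\sum_i(e^{e_i}-\delta_i)(e_i-e_i^*)+\bar\delta(1-r).$$

By convexity,

$$e^{e_i}(e_i-e_i^*)\ge e^{e_i}-e^{e_i^*}=Z_i\{\psi(u_i)-\psi(m_i)\}+Z_i(e_i-e_i^*).$$

The lemma follows on substituting

$$e_i-e_i^*=(r-1)(w_i+m_i)-r\,x_i^\top\Pi\nu,\qquad 1-r=(r-1)^2-r(r-1).\qquad∎$$

**Proof of Lemma 2.** Put $I_i=1\{\delta_i=1,\ |\varepsilon_i|\le M_0\}$ and $\chi(z)=\min\{1,(2|z|/\gamma-1)_+\}$. For a constant $A$ to be chosen, let

$$\mathcal V=\{v:\ \|\Pi v\|_2=1,\ A\sqrt{\Gamma/n}\,\|v\|_\star\le1\}.$$

By Assumption 3.3, $\mathbb E[I_1\chi(x_1^\top\Pi v)]\ge\gamma/2$ on $\mathcal V$. The function $\chi$ is $(2/\gamma)$-Lipschitz and vanishes at zero. Symmetrization, contraction, (4) and Lemma 6 give

$$\mathbb E\sup_{v\in\mathcal V}\Big\{\mathbb E[I_1\chi(x_1^\top\Pi v)]-\frac1n\sum_iI_i\chi(x_i^\top\Pi v)\Big\}\le\frac{4}{\gamma n}\cdot C\sqrt{n\mathcal D}\cdot\frac{\sqrt{n/\Gamma}}{A}\le\frac\gamma8,$$

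if $A$ is large enough. By the bounded differences inequality, the supremum is at most $\gamma/4$ with probability at least $1-e^{-n\gamma^2/32}$. We work on this event.

If $\|\Pi\nu\|_2\le A\sqrt{\Gamma/n}\,\|\nu\|_\star$, the claim follows from $\phi(z)\le|z|$. Otherwise $\nu/\|\Pi\nu\|_2\in\mathcal V$. At least $\gamma n/4$ indices then have $I_i=1$ and $|x_i^\top\Pi\nu|\ge\gamma\|\Pi\nu\|_2/2$.

For each such index $w_i=\varepsilon_i$, so that $Z_i\ge e^{-M_0}$ and

$$|x_i^\top\Pi\nu|\le2|u_i|+|m_i|+2M_0|r-1| .$$

Since $\phi\le3\psi$, it follows that

$$\phi(\|\Pi\nu\|_2)\le C\{Z_i\psi(u_i)+Z_i\psi(m_i)+(r-1)^2\}.$$

Summing over these indices proves the lemma. ∎

**Proof of Lemma 3.** We show that each of the five quantities obeys its bound with probability at least $1-\eta/8$. Write $\mathcal E_i=e^{\varepsilon_i}$, so that $Z_i\le\mathcal E_i$.

The bound on $\bar\delta$ follows from $\mathbb E\delta\ge\gamma$ and Hoeffding's inequality.

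By (2), $\|(I-\Pi)\beta^*\|_2\le\rho\le1$. Since $\psi(z)\le z^2e^{|z|}$, Assumption 3.1 gives $\mathbb E\{Z_i\psi(m_i)\}^2\le C\rho^4$. By Chebyshev's inequality, $Q_0\le C\rho^2$ except with probability $1/(8n)\le\eta/8$.

Given $(x,U)$, we have $Z=\min(\mathcal E,a)$ and $\delta=1\{\mathcal E\le a\}$ for a fixed $a\in(0,\infty]$. For $F(z)=z$ and for $F(z)=z\log z$,

$$\mathbb E[F(Z)\mid x,U]=\int_0^aF'(z)e^{-z}\,dz=\mathbb E[\delta F'(Z)\mid x,U].$$

Thus $Z-\delta$ and $(Z-\delta)w-\delta$ are conditionally centred. The summands of $G$ and $G_0$ therefore have mean zero.

We have $|Z-\delta|\le1+\mathcal E$, $|Zw|\le1+\mathcal E^2$ and $|\delta w|\le|\varepsilon|$. Hence the summands of $G_0$ have fourth moment at most $C$. Proposition 1, with $t=C\sqrt{n\log(1/\eta)}$, gives the bound on $G_0$.

For $G$, symmetrize and use the contraction principle to replace $Z_i-\delta_i$ by $1+\mathcal E_i$. The $\mathcal E_i$ are independent of the $x_i$, so Lemma 6 applies conditionally on them:

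$$\big(\mathbb E\|G\|_{(s)}^k\big)^{1/k}\le\frac Cn\sqrt{\mathcal D+kd}\ \Big(\mathbb E\Big[\sum_i(1+\mathcal E_i)^2\Big]^{k/2}\Big)^{1/k}.$$

Represent $\mathcal E_i=(g_{2i-1}^2+g_{2i}^2)/2$ with $g$ standard Gaussian in $\mathbb R^{2n}$. Then $(\sum_i\mathcal E_i^2)^{1/2}\le\|g\|_4^2$. The function $\|g\|_4$ is 1-Lipschitz and has mean at most $(6n)^{1/4}$. By Gaussian concentration, the last factor in the display is at most $C(\sqrt n+k)$.

Take $k=\log(8/\eta)$, which is at most $4\log(1/\eta)$ and at most $C\sqrt n$. Markov's inequality gives the bound on $\|G\|_{(s)}$. The same argument with $s=1$ bounds $\|G\|_\infty$, because $\mathcal D_\mu(1)\le\log(ep)$ and $d_\mu(1)\le1$. ∎

**Proof of Lemma 4.** All constants in this proof are absolute. By (3), $s\ge C_1$, so we may assume $s\ge515$. Put

$$k=\lfloor s/515\rfloor\ge s/1030,\qquad\Lambda'=\log(ep/k)\le8\Lambda .$$

Let $g$ be standard Gaussian in $\mathbb R^p$, and define $\xi=\Pi g$ and $W^2=\mathbb E\|\xi\|_{(k)}^2$. We will show that, with probability at least $3/8$, some $a\in\mathcal A$ has $a^\top\xi\ge W/8$. This forces $\mathcal A$ to be large.

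*Step 1: the size of $W$.* Let $t=4W^2/k$ and $Y=\{\sum_j(|\xi_j|-\sqrt t)_+^2\}^{1/2}$. With probability at least $3/4$ we have $\|\xi\|_{(k)}\le2W$. On this event at most $k$ entries exceed $\sqrt t$ in absolute value, so $Y\le2W$.

As $Y$ is 1-Lipschitz in $g$, its variance is at most one. Chebyshev's inequality gives $\mathbb EY\le2W+2$, and hence $\mathbb EY^2\le8W^2+9$. For $z\ge0$,

$$\mathbb E(|g_1|-z)_+^2\ge\frac{2e^{-z^2}}{\sqrt{2\pi}}\int_0^\infty y^2e^{-y^2}dy\ge\frac{e^{-z^2}}3 .$$

Since $\xi_j\sim N(0,h_j)$, we obtain $\mathcal D_\mu(k)\le kt+3\,\mathbb EY^2\le28W^2+27$. By (3), for $C_1$ large enough,

$$W^2\ge c\,\mathcal D_\mu(s)\ge100\Lambda'. \tag{12}$$

The variance of $\|\xi\|_{(k)}$ is also at most one. Moreover, $L\xi$ has covariance $L^2\Pi\preceq\mu^2\Pi$. Thus $\mu\xi$ is distributed as $L\xi$ plus an independent centred Gaussian vector, and Jensen's inequality gives $\mathbb E\|L\xi\|_{(k)}^2\le\mu^2W^2$. By the inequalities of Chebyshev and Markov, with probability at least $7/8$,

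$$\|\xi\|_{(k)}\ge W/2,\qquad\|L\xi\|_{(k)}\le4\mu W. \tag{13}$$

*Step 2: a projection with few active coordinates.* Put $\tau=W/(8\sqrt k)$ and $\kappa=\tau/\Lambda'$. Let $f$ be the Euclidean projection of $\xi$ on the polytope

$$\mathcal K=\{v:\ \|v\|_1\le k\kappa,\ \|v\|_\infty\le\kappa\}.$$

The vertices of $\mathcal K$ have $k$ nonzero entries, each equal to $\pm\kappa$. Hence

$$f^\top z\le\kappa\sqrt k\,\|z\|_{(k)}\qquad\text{for all }z. \tag{14}$$

By the optimality conditions, there is $\hat\tau\ge0$ such that

$$f_j=\operatorname{sgn}(\xi_j)\min\{(|\xi_j|-\hat\tau)_+,\kappa\},$$

and $\|f\|_1=k\kappa$ if $\hat\tau>0$. Let $B=\{j:0<|f_j|<\kappa\}$. We control $B$ by a degrees-of-freedom computation, as in Tibshirani and Taylor (2012).

The space $\mathbb R^p$ is covered by finitely many closed polyhedra, one for each face $F$ of $\mathcal K$. On each of them the projection takes values in $F$ and agrees with the projection on the affine hull of $F$. Their preimages under $\Pi$ are again polyhedra covering $\mathbb R^p$, and almost every $g$ is interior to one of these. So the Jacobian of $g\mapsto f$ is almost surely $P_F\Pi$, where $P_F$ projects on the direction space of some face $F$ containing $f$.

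Let $v$ be supported on $B$, with $\sum_j\operatorname{sgn}(f_j)v_j=0$. Then $f\pm bv\in\mathcal K$ for small $b>0$, so $v$ lies in the direction space of $F$. Such vectors form a subspace of codimension at most one in $\mathbb R^B$. Therefore $\operatorname{tr}(P_F\Pi)\ge\sum_{j\in B}h_j-1$.

Gaussian integration by parts gives $\mathbb E\,f^\top\xi=\mathbb E\operatorname{tr}(P_F\Pi)$. By (14) and (12),

$$\mathbb E\sum_{j\in B}h_j\le1+\kappa\sqrt k\,W\le2W^2/\Lambda' .$$

Call $j$ *heavy* if $h_j\ge\tau^2/(2\Lambda')=W^2/(128k\Lambda')$, and *light* otherwise. The expected number of heavy indices in $B$ is at most $256k$. A light index has $\mathbb P(|\xi_j|\ge\tau)\le e^{-\Lambda'}\le k/p$. By Markov's inequality, with probability at least $1/2$,

$$\#\{j\in B\text{ heavy}\}+\#\{j\text{ light}:|\xi_j|\ge\tau\}\le514k. \tag{15}$$

*Step 3: rounding.* Assume (13) and (15), which hold together with probability at least $3/8$. If $\varphi:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz, then $(\varphi(y)-\varphi(z))^2\le(\varphi(y)-\varphi(z))(y-z)$. Summing over the edges gives

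$$\Omega(\varphi(\xi))\le\varphi(\xi)^\top L\xi. \tag{16}$$

Let $\xi_{(k)}$ be the $k$th largest of the $|\xi_j|$. There are two cases.

Suppose first that $\xi_{(k)}\le2\tau$. Let $f'$ be $\xi$ soft-thresholded at level $\xi_{(k)}$. This vector is $k$-sparse, and

$$\|f'\|_2\ge\|\xi\|_{(k)}-2\tau\sqrt k\ge W/4 .$$

Put $a=f'/\|f'\|_2$. Then $a^\top\xi\ge\|f'\|_2\ge W/4$. By (16) and (13), $\Omega(a)\le\|L\xi\|_{(k)}/\|f'\|_2\le16\mu$. Thus $a\in\mathcal A$.

Suppose now that $\xi_{(k)}>2\tau$. We claim that $\|f\|_1=k\kappa$ and that $|\xi_j|\ge\tau$ on the support of $f$. This is clear if $\hat\tau\ge\tau$. If $\hat\tau<\tau$, the $k$ largest coordinates have $|f_j|=\kappa$. They exhaust the $\ell_1$ constraint, so all other entries of $f$ vanish, and the claim holds again.

At most $k$ entries of $f$ have modulus $\kappa$, and the other nonzero entries are counted in (15). Hence $\|f\|_0\le515k\le s$. Put $a=f/(\kappa\sqrt k)$. Then $\|a\|_2\le1$ and $a^\top\xi\ge\tau\sqrt k=W/8$. By (16), (14) and (13),

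$$\Omega(a)\le\frac{\|L\xi\|_{(k)}}{\kappa\sqrt k}\le32\mu\Lambda'\le256\mu\Lambda .$$

Again $a\in\mathcal A$.

*Step 4: counting.* Since $0\in\mathcal A$, Step 3 gives $\mathbb E\sup_{a\in\mathcal A}a^\top\xi\ge3W/64$.

Let $\mathcal N$ be a maximal subset of $\mathcal A$ with pairwise distances at least $b_0=1/(64\sqrt{515})$. Each $a\in\mathcal A$ is within distance $b_0$ of some $a'\in\mathcal N$. The difference has at most $2s\le2060k$ nonzero entries, so

$$(a-a')^\top\xi\le b_0\sqrt{2060}\,\|\xi\|_{(k)}=\|\xi\|_{(k)}/32 .$$

Each $a'^\top\xi$ is centred Gaussian with variance at most one. Hence

$$\frac{3W}{64}\le\sqrt{2\log|\mathcal N|}+\frac W{32}.$$

Thus $\log|\mathcal N|\ge W^2/8192$, and (12) completes the proof. ∎

**Proof of Lemma 5.** Put $r=\sigma/\sigma'\in[1/2,2]$ and $b=x^\top(\beta'-\beta)/\sigma'$. Given $(x,U)$, the variable $(\log T-x^\top\beta)/\sigma$ has density $f(z)=\exp(z-e^z)$ under $\theta$. Under $\theta'$ it has density $f_{r,b}(z)=rf(rz-b)$.

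(i) The divergence of $f$ from $f_{r,b}$ equals

$$(1-r)\,\mathbb E\varepsilon-1-\log r+b+e^{-b}\,\mathbb Ee^{r\varepsilon}.$$

This smooth function of $(r,b)$ is nonnegative and vanishes at $(1,0)$. Its second derivatives are bounded by $Ce^{|b|}$. It is therefore at most $C\{(r-1)^2+b^2\}e^{|b|}$. Censoring can only decrease the divergence, so averaging over $x$ with Assumption 3.1 proves (i).

(ii) Let $I=[-M_0-1,-M_0]$. The map $(r,b)\mapsto\sqrt{f_{r,b}}\in L^2(I)$ is continuously differentiable and has three properties.

- Its differential at $(1,0)$ is injective, because the scores $1+z(1-e^z)$ and $e^z-1$ are linearly independent on $I$.
- It equals $\sqrt f$ only at $(1,0)$, because analytic densities that agree on $I$ agree everywhere.
- It tends to zero as $|b|\to\infty$, uniformly in $r\in[1/2,2]$.

By compactness,

$$\|\sqrt{f_{r,b}}-\sqrt f\|_{L^2(I)}^2\ge c\min\{1,(r-1)^2+b^2\}.$$

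On the event $\{\log U\ge x^\top\beta-\sigma M_0\}$, values in $I$ are not censored. There the last display bounds the conditional squared Hellinger distance from below.

Under $\theta$, this event contains $\{\delta=1,\ |\varepsilon|\le M_0\}$. By Assumption 3.3, it occurs together with $|b|\ge\gamma\|\beta-\beta'\|_2/2$ with probability at least $\gamma/2$. Since $|r-1|\ge|\sigma-\sigma'|/2$, averaging over $(x,U)$ proves (ii). ∎
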